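# Multiclass AUC with One Score per Class: Limits and Optimal Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M metric averages AUC over all class pairs, but it judges each class by a single score function. It is valued because it gives every pair the same weight. We ask whether every pair can actually be served. Suppose that any two of $K$ classes can be separated with AUC at least $(1+\gamma)/2$. We prove that the best advantage over chance that can be guaranteed to all pairs is, up to universal constants,

$$\min\Big\{1,\ \frac{\gamma\,\log\frac1{1-\gamma}}{\log(1+K\gamma)}\Big\}$$

for all $K\ge2$ and $0<\gamma<1$. So even if every pair admits AUC $0.999$, there are problems with many classes on which every scorer leaves some pair almost at chance, whatever the loss, model or sample size. The rate is attained by randomized transformations of the balanced posterior. In contrast, every Bayes optimal scorer for the M metric can be exactly at chance on a pair that admits AUC close to $1-1/K$. For the average pair we prove a sharp square-root law that is free of $K$.

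**Index Terms.** AUC optimization, multiclass learning, lower bounds.

## 1 Introduction

The M metric of Hand and Till [2] is a standard multiclass version of AUC. Yang, Xu, Bao, Cao and Huang [1] built a learning framework around it. They found its Bayes optimal scorers and studied surrogate losses, generalization and fast evaluation. Their case for the metric is that it does not discount any class pair. They regard a scorer that leaves one pair at chance as bad, and their experiments report rare pairs one by one. They also record the intuition behind the metric, namely that pairwise separation of the classes should lead to good performance.

The guarantees of [1] concern the average over pairs, so the natural improvement is a guarantee for each pair. An obstacle is built into the framework: the metric is one-vs-one, while the scores are one-vs-all. The score of class $i$ must face $K-1$ rivals, and they may call for incompatible rankings. This raises three questions.

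**(a)** What does pairwise separation guarantee for the Bayes optimal scorer?

**(b)** What is impossible for every scorer?

**(c)** Which scorers reach that limit?

We answer (a) in Sec. 4, (b) in Sec. 5 and (c) in Sec. 6. Our contributions are as follows.

- **A lower bound for all scorers.** We construct well-separated classes on which no scorer serves every pair. Reweighting pairs, changing the loss and collecting more data cannot help.
- **Matching scorers.** Explicit scorers attain the bound up to a constant factor, for every number of classes and every level of separation.
- **Sharp results for the Bayes scorer.** Its average error is at most a constant times the square root of the pairwise optimal error. Its worst pair can be exactly at chance.

## 2 Related Work

**AUC optimization.** Bayes optimality and surrogate consistency for two classes are treated in [3], [4]. The closest work to ours is [1]. Later work studies generalization for averaged AUCs [5] and the gradients of pairwise objectives [6]. These works concern how to approach the optimum of a given objective. We study what any scorer can deliver.

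**Multiclass AUC metrics.** Kleiman and Page [7] observed that M can be below one when every instance is classified correctly. They proposed AUC$_\mu$, which compares a pair through two outputs, and [8] optimizes it. For ordered labels, a single score is optimal for all pairs under a monotone likelihood ratio condition [9]. Algorithms for the worst AUC over demographic groups appear in [10]. We know of no earlier bound on the best worst-pair value of the M metric in terms of $K$ and the pairwise separation.

**Techniques.** Testing against several alternatives is classically governed by their convex hull [11]. Our lower bound needs all classes to be close to the hull of their rivals at the same time, along a symmetric relation. We obtain this from Varshamov's greedy argument [12] and the standard device of averaging over the length of a walk. Our logarithmic scorer is related to entropy arguments for harmonic functions [13] and electrical flows [14]. Its analysis uses a known inequality for the Jeffreys divergence [15], which we reprove.

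## 3 Class-Pair Guarantees for Multiclass AUC: An Overview

### 3.1 Preliminary

**Basic notations.** Logarithms are natural, and $\asymp$ hides universal constants. For a signed measure $\nu$ of total mass zero, $\|\nu\|=\sup_A|\nu(A)|$ is half its $L^1$ norm.

**Settings.** Let $P_1,\dots,P_K$ be the class-conditional laws; $K$ is called $N_C$ in [1]. Put

$$\mu=\frac1K\sum_iP_i,\qquad p_i=\frac{dP_i}{d\mu},\qquad q_i=\frac{p_i}{K}.$$

Then $\sum_i q_i=1$, and $q$ is the posterior under equal priors. A *scorer* is a tuple $f=(f_1,\dots,f_K)$ of real scores. It may use a random seed drawn independently for each instance. Remark 1 treats deterministic scorers.

**Metrics.** For independent $X_i\sim P_i$ and $X_j\sim P_j$, let

$$\mathrm{AUC}_{i|j}(g)=\mathbb P[g(X_i)>g(X_j)]+\tfrac12\,\mathbb P[g(X_i)=g(X_j)].$$

Hand and Till give the pair $\{i,j\}$ the value $A_{ij}(f)=\frac12\big(\mathrm{AUC}_{i|j}(f_i)+\mathrm{AUC}_{j|i}(f_j)\big)$. The metric $M(f)$ is the average of $A_{ij}(f)$ over pairs. We define the *advantage* and the *separation* of a pair by

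$$G_{ij}(f)=2A_{ij}(f)-1,\qquad \gamma_{ij}=2\sup_g\mathrm{AUC}_{i|j}(g)-1 .$$

Thus $G_{ij}(f)\le\gamma_{ij}$, and $G_{ij}=0$ means chance.

A prime denotes evaluation at a second point $x'$. With $\sigma_g=\mathbb E\,\mathrm{sgn}(g(x)-g(x'))$, antisymmetry gives

$$\mathrm{AUC}_{i|j}(g)=\tfrac12+\tfrac14\iint(p_ip_j'-p_i'p_j)\,\sigma_g\,d\mu\,d\mu .\tag{1}$$

Hence $g=p_i/(p_i+p_j)$ is optimal, and $1-\gamma_{ij}=\iint\min\{p_ip_j',p_i'p_j\}\,d\mu\,d\mu$. Writing $\tau_{ij}=\|P_i-P_j\|$, we have

$$\tau_{ij}\le\gamma_{ij}\le1-(1-\tau_{ij})^2\le2\tau_{ij}.\tag{2}$$

The first inequality holds because $\gamma_{ij}=\|P_i\otimes P_j-P_j\otimes P_i\|$. The second holds because the minimum above is at least $\min(p_i,p_j)\min(p_i',p_j')$.

Averaging (1) over pairs gives

$$2M(f)-1=\frac{K}{2(K-1)}\sum_i\iint(q_i-q_i')\,\sigma_{f_i}\,d\mu\,d\mu .\tag{3}$$

So $f$ attains the Bayes value $M^*$ exactly when each $f_i$ almost surely respects all strict inequalities between values of $q_i$. This is the Bayes rule of [1, Thm. 2].

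### 3.2 Motivation

**Example 1.** Let $P_j$ be the point mass at $j$ for $j\le100$, and let $P_{101}$ be uniform on these points. Every pair admits AUC at least $0.995$. But $P_{101}$ is the average of the other laws, so $\mathrm{AUC}_{101|j}(f_{101})$ averages to $1/2$ over $j$ for every scorer. Hence some pair has $A_{j,101}\le3/4$.

One direction of a pair can therefore fail completely. In this example the other direction works, which suggests that $3/4$ might be a floor for well-separated classes. We show that the floor is $1/2$.

### 3.3 Objective and the Roadmap

**Objective.** The best advantage that can be promised to every pair is

$$W(K,\gamma)=\inf_{\substack{P_1,\dots,P_K\\ \gamma_{ij}\ge\gamma\ \text{for all } i\ne j}}\ \sup_f\ \min_{i\ne j}G_{ij}(f).$$

Write $\lambda(\gamma)=\log\frac1{1-\gamma}$.

**Theorem 1 (Worst-Pair Rate).** *Let $K\ge2$ and $0<\gamma<1$.*

*(a) We have*

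$$W(K,\gamma)\asymp\min\Big\{1,\frac{\gamma\,\lambda(\gamma)}{\log(1+K\gamma)}\Big\}.$$

*(b) We have*

$$\tfrac12\min\{1,K(1-\gamma)\}\ \le\ 1-W(K,\gamma)\ \le\ \min\{1,(K-1)(1-\gamma)\}.$$

*The right inequality is an equality when $1-\gamma\le(K-1)^{-2}$.*

Part (a) has three regimes.

| Separation | Order of $W(K,\gamma)$ |
|---|---|
| $\gamma\le1/K$ | $\gamma/K$ |
| $1/K\le\gamma\le1/2$ | $\gamma^2/\log(1+K\gamma)$ |
| $\gamma\ge1/2$ | $\min\{1,\ \lambda(\gamma)/\log K\}$ |

As $K\to\infty$, the guarantee stays bounded away from chance if and only if $1-\gamma$ is polynomially small in $K$. It tends to perfect if and only if $1-\gamma=o(1/K)$.

**Roadmap.** Sec. 4 examines the Bayes scorer. Sec. 5 gives the hard instances and Sec. 6 gives the matching scorers. The proofs are in the appendices, and Appendix D assembles Theorem 1.

## 4 Bayes Optimal Scorers: The Average Pair and the Worst Pair

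On average, pairwise separation does suffice. Let $\bar\varepsilon$ be the mean of $1-\gamma_{ij}$ over pairs. If each pair had its own score, the metric would reach $1-\bar\varepsilon/2$.

**Theorem 2 (Square-Root Law).** *For all $P_1,\dots,P_K$,*

$$\bar\varepsilon\ \le\ 2(1-M^*)\ \le\ \min\big\{\sqrt{\bar\varepsilon},\ (K-1)\bar\varepsilon\big\}.$$

*The upper bound is attained for every $\bar\varepsilon\le(K-1)^{-2}$, and for $\bar\varepsilon=\big(\frac{r-1}{K-1}\big)^2$ with $r=1,\dots,K$. In these examples all pairs have the same separation.*

For individual pairs the Bayes scorer can fail completely.

**Theorem 3 (A Pair at Chance).** *Let $K\ge3$ and $1/K<\eta<1/2$. There are $K$ classes such that every pair admits AUC at least $1-\eta$, while every maximizer $f$ of $M$ satisfies*

$$\mathrm{AUC}_{1|2}(f_1)=1-\eta,\qquad\mathrm{AUC}_{2|1}(f_2)=\eta,\qquad G_{12}(f)=0.$$

With $101$ classes, for instance, every pair may admit AUC $0.99$ while the exact optimum of $M$ is at chance on one pair.

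## 5 Hard Instances for Every Scorer

### 5.1 Linearization

We first reduce AUC to a linear quantity, losing only a factor of two.

**Lemma 1 (Linearization).**

*(a) For every scorer $f$ there are functions $\varphi_i$ with values in $[0,1]$ such that $G_{ij}(f)=\int(\varphi_i-\varphi_j)(p_i-p_j)\,d\mu$ for all $i\neq j$.*

*(b) Given functions $\varphi_i$ with values in $[0,1]$, let $f_i(x)=\mathbf 1\{U<\varphi_i(x)\}$, where $U$ is uniform on $[0,1]$. This **rounded scorer** has $G_{ij}(f)=\frac12\int(\varphi_i-\varphi_j)(p_i-p_j)\,d\mu$.*

**Corollary 1 (Graph Averaging).** *For every graph on the classes with edge set $E$, and every scorer $f$,*

$$\sum_{\{i,j\}\in E}G_{ij}(f)\le\sum_i\Big\|\sum_{j:\{i,j\}\in E}(P_i-P_j)\Big\|.$$

A hard instance is therefore a graph in which each class is far from each neighbor but close to the average of its neighbors. Familiar models already have this property.

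**Example 2 (Gaussian Classes).** Let $K=2^D$ and $P_v=\mathcal N(\Delta v,I_D)$ for $v\in\{0,1\}^D$. Every pair admits AUC at least $\mathbb P[\mathcal N(0,1)\le\Delta/\sqrt2]$.

Let $Q_v$ be the average of the laws of the $D$ hypercube neighbors of $v$. Under $P_v$, the ratio $dQ_v/dP_v$ is an average of $D$ independent variables with mean $1$ and variance $e^{\Delta^2}-1$. Hence $2\|P_v-Q_v\|\le\sqrt{(e^{\Delta^2}-1)/D}$. By Corollary 1, every scorer has a pair with

$$G_{ij}\le\sqrt{(e^{\Delta^2}-1)/\log_2K}.$$

### 5.2 The Extremal Construction

The optimal dependence on $K$ and $\gamma$ needs a different family. Each class will be a binary vector, observed after a uniformly random number of edits. Moving to a random neighbor typically adds one edit, which barely changes the law of that number.

**Theorem 4 (Hard Instances).** *Let $b\ge12$, $h\ge1$ and $m\ge1$ be integers, and let $K\ge m\,b^{5h}$. There are $K$ finitely supported laws such that*

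$$\gamma_{ij}\ge\frac{1-6/b}{m}\quad\text{for all }i\ne j,\qquad\text{and}\qquad\min_{i\ne j}G_{ij}(f)\le\frac3{m^2h}\quad\text{for every scorer }f.$$

## 6 Scorers That Attain the Limit

### 6.1 Three Constructions

**Theorem 5 (Guarantees for All Pairs).** *Let $P_1,\dots,P_K$ be arbitrary.*

*(a) The rounded scorer with $\varphi_i=\log(1+K^2q_i)/\log(1+K^2)$ satisfies, for all pairs simultaneously,*

$$G_{ij}\ge\frac1{96}\min\Big\{1,\frac{\gamma_{ij}\,\lambda(\gamma_{ij})}{\log K}\Big\}.$$

*(b) For every $\gamma\in(0,1/2]$ there is a rounded scorer with $G_{ij}\ge\dfrac{\gamma^2}{48\log(1+K\gamma)}$ for all pairs with $\gamma_{ij}\ge\gamma$.*

*(c) There is a scorer with $1-G_{ij}\le(K-1)(1-\gamma_{ij})$ for all pairs.*

The scorer in (a) has no parameters. It simply adds noise to the Bayes scores of [1], and this lifts the pair in Theorem 3 above chance. The repair can be made cheap in terms of $M$.

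**Corollary 2 (Nearly Bayes, with No Pair at Chance).** *For each $\theta\in(0,1)$ there is a scorer with $M\ge M^*-\theta$ whose advantages are at least $\theta^2$ times the bounds in Theorem 5(a).*

### 6.2 Restrictions on the Scorer

**Remark 1 (Deterministic Scorers).** Theorem 1(a) also holds for deterministic scorers and atomless laws. By Lyapunov's convexity theorem, in the form given in [16], there are sets $C_i$ with $P_j(C_i)=\int\varphi_i\,dP_j$ for all $j$. Their indicators can replace any rounded scorer. The hard instances become atomless after appending an independent uniform coordinate.

Some such assumption is needed. A two-point space has only three weak orders. With four classes, two deterministic scores induce the same order, and that pair has advantage zero.

**Remark 2 (Softmax Outputs).** Theorem 1(a) also holds when the scores must be positive and sum to one. For $K=2$, use $(1+q_i)/3$.

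For $K\ge3$, start from a scorer $f$ with values in $[0,1]^K$. For each instance, choose two classes at random and give every other class $i$ the output $\delta(1+f_i)$. Split the remaining mass between the chosen two in the ratio $V:(1-V)$, with $V$ uniform on $[\frac13,\frac23]$. Comparisons in which a class is chosen for exactly one of the two instances cancel. Those in which it is chosen for both become fair as $\delta\to0$. The advantages therefore tend to $(1-2/K)^2G_{ij}(f)$.

## 7 Conclusion

With one score per class, pairwise separation protects the average pair at a square-root cost. It protects the worst pair only at the rate in Theorem 1, which vanishes as $K$ grows with $\gamma$ fixed. This limits any per-pair strengthening of [1].

The cause is that $\mathrm{AUC}_{i|j}$ is read from the $i$-th output alone. Ranking by $q_i/q_j$, in the spirit of [7], attains $\gamma_{ij}$ for every pair.

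Our results are at the population level. The constants in Theorem 1(a) are not optimized, and Theorem 4 improves on Example 1 only for very large $K$. The sharp leading constant remains open.

## References

[1] Z. Yang, Q. Xu, S. Bao, X. Cao, Q. Huang. Learning with multiclass AUC: Theory and algorithms. arXiv:2107.13171, 2021.

[2] D. J. Hand, R. J. Till. A simple generalisation of the area under the ROC curve for multiple class classification problems. *Machine Learning* 45, 2001.

[3] A. K. Menon, R. C. Williamson. Bipartite ranking: A risk-theoretic perspective. *JMLR* 17, 2016.

[4] W. Gao, Z.-H. Zhou. On the consistency of AUC pairwise optimization. *IJCAI*, 2015.

[5] G. Wu, C. Li, Y. Yin. Towards understanding generalization of Macro-AUC in multi-label learning. arXiv:2305.05248, 2023.

[6] J. Chen, Z. Yang, S. Bao, Q. Xu, Q. Huang. Pairwise AUC optimization needs corrective power: A unified view. arXiv:2610.21743, 2026.

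[7] R. Kleiman, D. Page. AUCμ: A performance metric for multi-class machine learning models. *ICML*, 2019.

[8] P. Gao, Q. Xu, P. Wen, H. Shao, Y. He, Q. Huang. Towards decision-friendly AUC: Learning multi-classifier with AUCμ. *AAAI*, 2023.

[9] S. Clémençon, S. Robbiano, N. Vayatis. Ranking data with ordinal labels: Optimality and pairwise aggregation. *Machine Learning* 91, 2013.

[10] Z. Yang, Y. L. Ko, K. R. Varshney, Y. Ying. Minimax AUC fairness: Efficient algorithm with provable convergence. *AAAI*, 2023.

[11] C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 1955.

[12] R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Dokl. Akad. Nauk SSSR* 117, 1957.

[13] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.

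[14] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. arXiv:1708.01632, 2017.

[15] G. L. Gilardoni. On the minimum f-divergence for given total variation. *C. R. Math.* 343, 2006.

[16] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.

## Appendix A: Bayes Optimal Scorers

### A.1 Proof of Theorem 2

The left inequality follows from $G_{ij}\le\gamma_{ij}$. The bound $(K-1)\bar\varepsilon$ follows by averaging Theorem 5(c), whose proof does not use Theorem 2.

**The square-root bound.** Expectations below are over independent $x,x'\sim\mu$. Put

$$w_i=\min(q_i,q_i'),\qquad\beta_i=\mathbb Ew_i,\qquad s=\sum_i\beta_i.$$

Since $\sum_i|q_i-q_i'|=2-2\sum_iw_i$, identity (3) gives

$$2(1-M^*)=\frac K{K-1}\Big(s-\frac1K\Big).\tag{4}$$

In particular $s\ge1/K$. Also $\min\{q_iq_j',q_i'q_j\}\ge w_iw_j$, so

$$\bar\varepsilon\ge\frac K{K-1}\sum_{i\ne j}\mathbb E\,w_iw_j.\tag{5}$$

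For $t,u\in[0,1]$, let $F_i(t)=\mu(q_i>t)$ and $F_{ij}(t,u)=\mu(q_i>t,\,q_j>u)$. Writing $w_i=\int_0^1\mathbf 1\{q_i>t\}\mathbf 1\{q_i'>t\}\,dt$ gives

$$\beta_i=\int F_i^2,\qquad\mathbb E\,w_iw_j=\iint F_{ij}^2.$$

Define $g_i(x)=\int_0^1F_i(t)\mathbf 1\{q_i(x)>t\}\,dt$. Then

$$0\le g_i\le\int F_i=\frac1K,\qquad\mathbb Eg_i=\beta_i,\qquad\mathbb E\,g_ig_j=\iint F_{ij}(t,u)F_i(t)F_j(u)\,dt\,du.$$

Cauchy–Schwarz over $(i,j,t,u)$ yields

$$\Big(\sum_{i\ne j}\mathbb E\,g_ig_j\Big)^2\le\Big(\sum_{i\ne j}\mathbb E\,w_iw_j\Big)\Big(\sum_{i\ne j}\beta_i\beta_j\Big).$$

We have $\sum_{i\ne j}g_ig_j\ge(\sum_ig_i)^2-\frac1K\sum_ig_i$. By Jensen's inequality, the sum on the left is therefore at least $s(s-1/K)\ge0$. Moreover $\sum_{i\ne j}\beta_i\beta_j\le s^2(1-1/K)$. Hence

$$\sum_{i\ne j}\mathbb E\,w_iw_j\ge\frac K{K-1}\Big(s-\frac1K\Big)^2.$$

Together with (4) and (5), this gives $\bar\varepsilon\ge(2(1-M^*))^2$.

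**Sharpness.** Let an instance $X$ be a subset of $\{1,\dots,K\}$ containing its label. Its size is independent of the label, and it is uniform given its size and label. Then $q_i(X)=\mathbf 1\{i\in X\}/|X|$.

Put $\rho=\mathbb E(|X|-1)/(K-1)$, which equals $P_j(i\in X)$ for $i\ne j$. The laws $P_i$ and $P_j$ agree on sets containing both labels and are singular elsewhere. So $1-\gamma_{ij}=\rho^2$ for all pairs.

- If $|X|=r$ always, the score $q_i$ makes no inversion and ties with probability $\rho=\frac{r-1}{K-1}$. Hence $2(1-M^*)=\rho=\sqrt{\bar\varepsilon}$.
- If $|X|=2$ with probability $a\in[0,1]$ and $|X|=1$ otherwise, then $\rho=a/(K-1)$. The score $q_i$ makes no inversion and ties with probability $a\rho$. Hence $2(1-M^*)=a\rho=(K-1)\bar\varepsilon$. ∎

### A.2 Proof of Theorem 3

Let $\delta_x$ be the point mass at $x$, and let $R$ be uniform on $\{3,\dots,K\}$. Set

$$P_1=(1-\eta)\delta_0+\eta R,\qquad P_2=\eta\delta_0+(1-\eta)R,\qquad P_k=\delta_k\quad(k\ge3).$$

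Then $1-\gamma_{12}=2\eta$. For $i\le2<k$,

$$1-\gamma_{ik}=P_i(\{k\})\le\frac{1-\eta}{K-2}<\frac{K-1}{K(K-2)}\le\frac2K<2\eta.$$

All other pairs are mutually singular. So every pair admits AUC at least $1-\eta$.

For $k\ge3$,

$$q_1(0)=1-\eta>\frac\eta{K-1}=q_1(k),\qquad q_2(0)=\eta>\frac{1-\eta}{K-1}=q_2(k),$$

where the second inequality uses $K\eta>1$. By (3), any maximizer of $M$ ranks $0$ strictly above each $k$ under both $f_1$ and $f_2$. Two instances drawn from the same component, $\delta_0$ or $R$, contribute $1/2$. Therefore

$$\mathrm{AUC}_{1|2}(f_1)=(1-\eta)^2+\eta(1-\eta)=1-\eta,\qquad\mathrm{AUC}_{2|1}(f_2)=\eta^2+\eta(1-\eta)=\eta.\qquad∎$$

## Appendix B: Hard Instances

### B.1 Proofs of Lemma 1 and Corollary 1

For (a), let $\varphi_i(x)=\mathbb P[f_i(x)>f_i(X_i)]+\frac12\mathbb P[f_i(x)=f_i(X_i)]$. Then $\int\varphi_i\,dP_i=\frac12$ and $\int\varphi_i\,dP_j=1-\mathrm{AUC}_{i|j}(f_i)$. So

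$$\mathrm{AUC}_{i|j}(f_i)-\tfrac12=\int\varphi_i\,d(P_i-P_j).$$

Add the same identity with $i$ and $j$ exchanged.

For (b), a $\{0,1\}$-valued score has $\mathrm{AUC}_{i|j}(f_i)=\frac12+\frac12\big(\mathbb Ef_i(X_i)-\mathbb Ef_i(X_j)\big)$. Again add the two directions.

For the corollary, summing (a) over the edges gives $\sum_i\int\varphi_i\,d\nu_i$, where $\nu_i=\sum_{j:\{i,j\}\in E}(P_i-P_j)$. Each $\nu_i$ has total mass zero and $0\le\varphi_i\le1$. Hence $\int\varphi_i\,d\nu_i\le\|\nu_i\|$. ∎

### B.2 Proof of Theorem 4

**Step 1: the graph and the laws.** Put $D=bh$ and $V=\sum_{k\le4h}\binom Dk$. Since $4h\le D$, we have $V\le(eb/4)^{4h}$. Choose $n$ with $V<2^n\le2V$.

Pick $a_1,\dots,a_D\in\mathbb F_2^n$ one at a time, each avoiding all sums of at most $4h-1$ earlier vectors, including the empty sum. This is possible because at most $V$ values are forbidden. With $a_T=\sum_{t\in T}a_t$, we get

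$$a_T\ne0\quad\text{whenever }1\le|T|\le4h.\tag{6}$$

Join each $v\in\mathbb F_2^n$ to $v+a_1,\dots,v+a_D$. This gives a simple $D$-regular graph. Let $d$ be its graph distance, possibly infinite.

Let $S\subseteq\{1,\dots,D\}$ have size uniform on $\{0,\dots,h-1\}$, and be uniform given its size. Define $P_v$ as the law of $v+a_S$.

**Step 2: each law is close to the average of its neighbors.** The measure $Q_v=\frac1D\sum_tP_{v+a_t}$ is the law of $v+a_{S\triangle\{J\}}$, with $J$ uniform and independent of $S$. Both $S$ and $S\triangle\{J\}$ are uniform given their sizes. So $\|P_v-Q_v\|$ is at most the total variation distance between the two sizes.

For $1\le k\le h-2$,

$$\mathbb P\big[|S\triangle\{J\}|=k\big]=\frac1h\Big(1-\frac{k-1}D\Big)+\frac1h\cdot\frac{k+1}D\ge\frac1h.$$

For $k=h-1\ge1$, the first term alone is at least $(1-1/b)/h$. The law of $|S|$ therefore exceeds the other law by at most $1/h$ at $0$, by at most $1/(bh)$ at $h-1$, and nowhere else. Thus

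$$\|P_v-Q_v\|\le\frac{1+1/b}h.\tag{7}$$

**Step 3: distinct laws are nearly singular.** We claim that for $u\ne v$,

$$P_u\{x:d(v,x)\le d(u,x)\}\le1/b.\tag{8}$$

Suppose $x=u+a_S$ lies in this event. Then $x=v+a_{S'}$ for some $S'$ with $|S'|\le|S|\le h-1$. So $T=S\triangle S'$ satisfies $a_T=u+v$ and $1\le|T|\le2h-2$.

By (6), at most one set $T$ has these properties, so $T$ depends only on $u+v$. If there is none, the event has probability zero. Otherwise the event forces $|S\triangle T|\le|S|$, that is, $|S\cap T|\ge|T|/2$. Since $\mathbb E|S\cap T|=|T|(h-1)/(2D)$, Markov's inequality bounds its probability by $(h-1)/D\le1/b$. This proves (8).

Now take at most four distinct vertices $v_l$ and real numbers $c_l$. Let $C_l$ be the set of points strictly closer to $v_l$ than to the other chosen vertices. These sets are disjoint, and $P_{v_l}(C_l)\ge1-3/b$ by (8). Integrating the function $\sum_l\mathrm{sgn}(c_l)\mathbf 1_{C_l}$ gives

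$$\Big\|\sum_lc_lP_{v_l}\Big\|_{L^1}\ge(1-6/b)\sum_l|c_l|.\tag{9}$$

**Step 4: the classes.** Subdivide each edge $\{u,v\}$ into $m$ edges. Give the new vertices the laws

$$(1-k/m)P_u+(k/m)P_v,\qquad1\le k\le m-1.$$

The classes are the vertices of the subdivided graph. Their number is at most

$$m2^nD/2\le mDV\le m\,b^{4h+1}\cdot h(e/4)^{4h}\le m\,b^{5h}\le K.$$

Add point masses at new points until there are exactly $K$ classes. Each added class has separation $1$ from all others.

Consider two distinct classes of the subdivided graph. Their coefficient vectors over the $P_v$ are distinct probability vectors. The entries are multiples of $1/m$, and at most four vertices are involved. So the $\ell_1$ distance between the vectors is at least $2/m$. By (9) and (2),

$$\gamma_{ij}\ge\tau_{ij}\ge(1-6/b)/m.$$

**Step 5: the advantage.** Apply Corollary 1 to the subdivided graph, which has $m2^nD/2$ edges. A new vertex contributes zero, because its law is the average of its two neighbors' laws. An original vertex contributes $(D/m)\|P_v-Q_v\|$. By (7), the average of $G_{ij}(f)$ over the edges is at most

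$$\frac{2^n(D/m)(1+1/b)/h}{m2^nD/2}\le\frac3{m^2h}.\qquad∎$$

## Appendix C: Optimal Scorers

Throughout, fix a pair and write $\tau=\tau_{ij}$.

### C.1 Proof of Theorem 5(a)

Put $\delta=1/K$ and $L=\log(1+K^2)\le3\log K$. Let $w=p_i+p_j+2\delta$ and $r=|p_i-p_j|/w$. By Lemma 1(b),

$$G_{ij}=\frac1{2L}\int(p_i-p_j)\log\frac{p_i+\delta}{p_j+\delta}\,d\mu=\frac1{2L}\int w\,r\log\frac{1+r}{1-r}\,d\mu.$$

The function $r\log\frac{1+r}{1-r}$ is convex on $[0,1)$, since its power series has nonnegative coefficients. Also $\int w\,d\mu=2(1+\delta)$ and $\int wr\,d\mu=2\tau$. Jensen's inequality gives

$$G_{ij}\ge\frac{\tau\log\rho}{3\log K},\qquad\rho=\frac{1+\delta+\tau}{1+\delta-\tau}.$$

Write $\lambda=\lambda(\gamma_{ij})$.

*Case $\gamma_{ij}\le1/2$.* Here $\log\rho\ge2\tau/(1+\delta)\ge4\tau/3$. Since $\tau\ge\gamma_{ij}/2$ and $\lambda\le2\gamma_{ij}$,

$$G_{ij}\ge\frac{\gamma_{ij}^2}{9\log K}\ge\frac{\gamma_{ij}\lambda}{18\log K}.$$

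*Case $\gamma_{ij}\ge1/2$.* By (2), $\tau\ge1/4$ and $1-\tau\le e^{-\lambda/2}$. Put $y=\min\{e^{\lambda/2},K\}$. Then $1+\delta-\tau\le2/y$, so $\rho\ge1+y/4\ge y^{1/4}$. Hence

$$G_{ij}\ge\frac{\min\{\lambda/2,\log K\}}{48\log K}\ge\frac1{96}\min\Big\{1,\frac{\lambda}{\log K}\Big\}.\qquad∎$$

### C.2 Proof of Theorem 5(b)

*Case $K\gamma\le1$.* Take $\varphi_i=\#\{k:p_k<p_i\}/(K-1)$. If $p_i>p_j$, then $\varphi_i-\varphi_j\ge1/(K-1)$. Lemma 1(b) gives $G_{ij}\ge\tau/(K-1)\ge\gamma/(2K)$. This suffices because $\log(1+K\gamma)\ge K\gamma/2$.

*Case $B:=K\gamma>1$.* Take

$$\varphi_i=\frac{\log(1+\min\{p_i,B\})}{2\log(1+B)}+\frac\gamma2\,\#\{k:B<p_k\le p_i\}.$$

Since $\sum_kp_k=K$, at most $1/\gamma$ indices have $p_k>B$. So $\varphi_i\in[0,1]$. At each point, both terms are nondecreasing in $p_i$.

Let $\Omega=\{\max(p_i,p_j)>B\}$. Let $\alpha$ and $\beta$ be the integrals of $|p_i-p_j|$ over $\Omega$ and its complement. Then $\alpha+\beta=2\tau\ge\gamma$.

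On $\Omega$, the second term gives $(\varphi_i-\varphi_j)(p_i-p_j)\ge\frac\gamma2|p_i-p_j|$. Off $\Omega$, the first term gives

$$(\varphi_i-\varphi_j)(p_i-p_j)\ge\frac{(p_i-p_j)^2}{2(1+p_i+p_j)\log(1+B)}.$$

Since $\int(1+p_i+p_j)\,d\mu=3$, Cauchy–Schwarz and Lemma 1(b) yield

$$G_{ij}\ge\frac{\gamma\alpha}4+\frac{\beta^2}{12\log(1+B)}.$$

One of $\alpha$ and $\beta$ is at least $\gamma/2$, and $\log(1+B)\ge\log2$. In either case $G_{ij}\ge\gamma^2/(48\log(1+B))$. ∎

### C.3 Proof of Theorem 5(c)

We use Bonferroni's correction. Let $g_{ik}$ be an optimal score for $P_i$ against $P_k$. With $U$ uniform on $[0,1]$, define the randomized p-value

$$u_{ik}(x)=P_i\big(g_{ik}<g_{ik}(x)\big)+U\,P_i\big(g_{ik}=g_{ik}(x)\big).$$

It is uniform under $P_i$. Its mean under $P_k$ is $1-\mathrm{AUC}_{i|k}(g_{ik})=(1-\gamma_{ik})/2$.

Set $f_i=\min_{k\ne i}u_{ik}$. A union bound gives $\mathbb P[f_i(X_i)\le t]\le(K-1)t$ for $t\ge0$. Therefore

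$$1-\mathrm{AUC}_{i|j}(f_i)\le\mathbb P[f_i(X_i)\le f_i(X_j)]\le(K-1)\,\mathbb E\,u_{ij}(X_j)=\tfrac12(K-1)(1-\gamma_{ij}).$$

Add the two directions. ∎

### C.4 Proof of Corollary 2

By (1),

$$G_{ij}(q)=\frac14\iint(p_ip_j'-p_i'p_j)(\sigma_{q_i}-\sigma_{q_j})\,d\mu\,d\mu.$$

If $\sigma_{q_i}>\sigma_{q_j}$, then $p_i\ge p_i'$ and $p_j\le p_j'$. The opposite case is symmetric. So the integrand is nonnegative and $G_{ij}(q)\ge0$.

Let $f$ be the scorer of Theorem 5(a). For each instance, output $(2+f_i)/3$ for all $i$ with probability $\theta$, and $q_i/3$ for all $i$ otherwise. Comparisons between the two bands cancel, so the new advantages are

$$(1-\theta)^2G_{ij}(q)+\theta^2G_{ij}(f).$$

These are at least $\theta^2G_{ij}(f)$. The new value of $M$ is at least $\frac12+(1-\theta)^2(M^*-\frac12)\ge M^*-\theta$. ∎

## Appendix D: Proof of Theorem 1

**Part (a).** Write $\lambda=\lambda(\gamma)$. For $\gamma\ge1/2$, the claimed rate has the order of $\min\{1,\lambda/\log K\}$. For $\gamma\le1/2$, we have $\gamma\le\lambda\le2\gamma$ and $\log(1+K\gamma)\ge\gamma$, so it has the order of $\gamma^2/\log(1+K\gamma)$.

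The lower bounds on $W$ are Theorem 5(a) and (b), respectively. The upper bound has three cases.

*Case 1: $\gamma\ge1/2$.* Take

$$m=1,\qquad b=\Big\lceil\frac6{1-\gamma}\Big\rceil,\qquad h=\Big\lfloor\frac{\log K}{20\lambda}\Big\rfloor.$$

Then $b\ge12$, $1-6/b\ge\gamma$ and $\log b\le\log7+\lambda\le4\lambda$. If $h\ge1$, then $b^{5h}\le K$, and Theorem 4 gives $W\le3/h\le120\lambda/\log K$. If $h=0$, the same bound follows from $W\le1$.

*Case 2: $\gamma\le1/2$ and $K\gamma\ge12^5$.* Take

$$b=12,\qquad m=\Big\lfloor\frac1{2\gamma}\Big\rfloor,\qquad h=\Big\lfloor\frac{\log(2K\gamma)}{5\log12}\Big\rfloor.$$

Then $h\ge1$ and $m\,12^{5h}\le K$, and the separation is at least $1/(2m)\ge\gamma$. Also $m\ge1/(4\gamma)$ and $h\ge\log(1+K\gamma)/25$. Theorem 4 gives $W\le1200\,\gamma^2/\log(1+K\gamma)$.

*Case 3: $\gamma\le1/2$ and $K\gamma<12^5$.* Let $r=\min\{K-1,\lfloor1/\gamma\rfloor\}$. Take the laws $\mathrm{Bernoulli}(k\gamma)$ for $k=0,\dots,r$, and add point masses at new points to reach $K$ classes. All separations are at least $\gamma$ by (2).

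Apply Corollary 1 to the path $0,1,\dots,r$. Interior vertices contribute zero and each end contributes $\gamma$. Hence

$$W\le\frac{2\gamma}r\le4\max\Big\{\frac\gamma K,\gamma^2\Big\}\le\frac{52\,\gamma^2}{\log(1+K\gamma)},$$

where the last step uses $\log(1+K\gamma)\le\min\{K\gamma,13\}$.

**Part (b).** The right inequality follows from Theorem 5(c) and from the constant scorer. For equality when $1-\gamma\le(K-1)^{-2}$, use the second sharpness example in Appendix A.1 with $a=(K-1)\sqrt{1-\gamma}$. On that family,

$$\min_{i\ne j} G_{ij}\le2M^*-1=1-(K-1)(1-\gamma).$$

For the left inequality, put $\varepsilon=\min\{1-\gamma,\frac1{K-1}\}$. Let $P_j=\delta_j$ for $j<K$, and let

$$P_K=\varepsilon\sum_{j<K}\delta_j+(1-(K-1)\varepsilon)\,\delta_0.$$

All separations are at least $1-\varepsilon\ge\gamma$. Fix any scorer, and count only the draws of $X_K$ that fall in $\{1,\dots,K-1\}$. By symmetry,

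$$\sum_{j<K}\big(1-\mathrm{AUC}_{K|j}(f_K)\big)\ge\frac{\varepsilon(K-1)^2}2,\qquad1-\mathrm{AUC}_{j|K}(f_j)\ge\frac\varepsilon2\quad(j<K).$$

So the average of $1-G_{jK}$ over $j<K$ is at least $K\varepsilon/2\ge\frac12\min\{1,K(1-\gamma)\}$. ∎
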